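\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Yo}{Y_{\rm obs}}
\newcommand{\Zo}{Z_{\rm obs}}
\newcommand{\so}{s_{\rm obs}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A short proof of the optimal combination of composite likelihoods with application to summaries of heterogeneous rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model with an intractable likelihood often admits several composite scores, and efficiency depends on how they are weighted. Li, White and Prangle (2024) showed that the posterior distribution given all the scores attains the Godambe information of their best linear combination. Their proof invokes a Bernstein--von Mises theorem for approximate Bayesian computation (ABC), which contains most of the work. This note does three things. First, it gives a self-contained proof, consisting of a one-line convolution inequality and one application of dominated convergence. Two properties used in the original proof are made explicit hypotheses, and examples show that the theorem fails without either. Second, after a single rotation of variables, the same argument gives the limit of the ABC posterior when the summaries converge at different rates, for every bandwidth tending to zero and with no division into regimes. Third, the rate asserted by Li, White and Prangle for the ABC posterior mean is shown to be false in general, and a corrected rate is proved.
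\end{abstract}

Keywords: Approximate Bayesian computation; Bernstein--von Mises theorem; Composite scores; Dominated convergence; Godambe information.

\section{Introduction}

A composite likelihood replaces an intractable likelihood by a weighted product of tractable marginal or conditional ones \citep{lindsay}. Each component supplies an unbiased estimating function, and the best linear combination of these functions is classical \citep[Chapter 2]{heyde}. Its coefficients involve moments that can be hard to estimate. \citet{ruli} used a composite score as the summary statistic in approximate Bayesian computation (ABC). \citet{lwp}, referred to below as LWP, proposed stacking several scores in the summary. Their main result, Theorem 2.1, says that the posterior given this summary has the asymptotic variance of the best combination, so no weights need to be computed. Their Theorem 3.1 treats positive bandwidths and summaries whose blocks converge at different rates.

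The existing proofs have several layers. LWP deduce their Theorem 2.1 from Proposition 1 of \citet{lfa}. That proposition uses the Bernstein--von Mises theorem under misspecification of \citet{kv} and the integral expansions of \citet{lfb}. For their Theorem 3.1, LWP extend this machinery through nine lemmas, splitting the summaries into three groups according to the bandwidth.

Related limits are known under other assumptions. \citet{cg} and \citet{yc} used local limit theorems to obtain normality of the posterior given a statistic. \citet{fmrr} treat the uniform kernel under polynomial tail bounds, one bandwidth regime at a time, and use dominated convergence in the regime of small bandwidths. \citet{lawless} allow heterogeneous rates and non-Gaussian summaries, for the uniform kernel and with each summary strictly faster or slower than the bandwidth. \citet{fearnhead} explains informally, using \citet{wilkinson}, why the limit should be the posterior of a linear Gaussian model with added kernel noise.

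This note makes three contributions. First, the optimal combination theorem, stated in Section \ref{sec:opt}, is proved directly. The summary likelihood is averaged over the observed data, which gives one bound valid on the whole parameter space. No likelihood-ratio expansion or earlier posterior limit theorem is then needed. Bounding the expectation of an unnormalised posterior is a familiar device from the theory of consistency \citep{schwartz}. Second, Section \ref{sec:abc} extends the argument to heterogeneous rates by rotating the noise of the summary together with that of the kernel. Writing a convolution in this rotated form is standard in work on Young's inequality; see, for example, \citet{barthe}. Its use here is to make all bandwidth regimes points of one compact set. Third, Section \ref{sec:mean} refutes part (c) of Theorem 3.1 of LWP and corrects it.

The hypotheses of LWP need three repairs. Two are properties that their proof of Theorem 2.1 uses but their conditions do not imply. The third concerns heterogeneous rates only and holds whenever the rates are powers of $n$. Supplement \ref{sup:cond} shows that the conclusions are false if any of the three is omitted. Complete proofs are in Supplements \ref{sup:opt}--\ref{sup:mean}.

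\section{Conditioning on multiple estimating functions}\label{sec:opt}

\subsection{Notation}

The data $\Yo$ have size $n$ and are generated at an interior point $\theta_0$ of $\cP\subset\R^p$. Expectations without a subscript refer to $\Yo$. The prior probability density $\pi$ vanishes outside $\cP$. For a summary $S\in\R^d$ with observed value $\so$, centring function $s(\theta)$ and diagonal matrix of rates $D_n$, let $q_n(\cdot\mid\theta)$ be the density of $D_n\{S-s(\theta)\}$ under $\theta$, and put
\[
\Zo=D_n\{\so-s(\theta_0)\}.
\]
The $N(0,A)$ density is $\phi_A$, and $|\cdot|$ is the Euclidean or operator norm. The symbol $\lesssim$ means inequality up to a constant factor for all large $n$, and $c$ is a positive constant that may decrease from line to line. Write
\[
\|g\|_r=\int_{\R^p}(1+|t|)^r|g(t)|\,dt ,
\]
and call $r\ge0$ \emph{admissible} if $\int|\theta|^r\pi(\theta)\,d\theta<\infty$. The value $r=0$ is always admissible and corresponds to total variation.

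Let $h(Y;\beta)\in\R^d$ be an unbiased estimating function, such as a stack of composite scores. Thus $m_n(\theta,\beta)=E_\theta h(Y;\beta)$ satisfies $m_n(\theta,\theta)=0$. Put $H_n=E\nabla_\beta h(\Yo;\theta_0)$, a $d\times p$ matrix of rank $p$, and $V_n=\Var h(\Yo;\theta_0)$. For a $p\times d$ weight matrix $W$ of rank $p$, evaluated at $\theta_0$, the Godambe information of $Wh$ is
\begin{equation}\label{eq:godambe}
I_G(Wh)=(WH_n)^T(WV_nW^T)^{-1}WH_n\ \le\ H_n^TV_n^{-1}H_n=I_G(W^*h),
\qquad W^*=H_n^TV_n^{-1}.
\end{equation}
This classical inequality holds because $V_n^{1/2}W^T(WV_nW^T)^{-1}WV_n^{1/2}$ is an orthogonal projection. The scaling constant that LWP include in $I_G$ is omitted, so that $I_G^{-1}$ is the usual sandwich covariance.

\subsection{The optimal combination theorem}

The first three conditions concern a general summary and will be used again in Section \ref{sec:het}.

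\begin{description}
\item[(A1)] The prior density is continuous and positive at $\theta_0$. The function $s$ is differentiable at $\theta_0$, with $d\times p$ Jacobian $J$.

\item[(A2)] There are a ball $\cP_0\subset\cP$ about $\theta_0$, positive definite matrices $A(\theta)$ continuous at $\theta_0$, a sequence $\alpha_n\to\infty$ and constants $c>0$ and $\gamma\in(0,1]$ such that
\[
\text{(i)}\ \sup_{\theta\in\cP_0}|q_n(z\mid\theta)-\phi_{A(\theta)}(z)|\lesssim\alpha_n^{-1}e^{-c|z|^\gamma},
\qquad
\text{(ii)}\ \sup_{\theta\in\cP}\int e^{c|z|^\gamma}q_n(z\mid\theta)\,dz\lesssim1 .
\]

\item[(A3)] For each $\delta>0$, $|s(\theta)-s(\theta_0)|$ is bounded away from zero on $\{\theta\in\cP:|\theta-\theta_0|>\delta\}$.
\end{description}
Write $A_0=A(\theta_0)$ and $\phi=\phi_{A_0}$. In this section $S=h(Y;\theta_0)$ and $D_n=a_nI_d$, where $a_n\to\infty$. The last condition links the moments of $h$ to its limit distribution.
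\begin{description}
\item[(A4)] $a_n^2V_n\to A_0$. The function $m_n$ is differentiable at $(\theta_0,\theta_0)$, where $\nabla_\beta m_n=H_n$ and $\nabla_\theta m_n\to J$.
\end{description}

\begin{thm}[LWP, Theorem 2.1]\label{thm:opt}
Assume (A1)--(A4) and that $\Omega=\lim_{n}a_n^2I_G(W^*h)^{-1}$ exists. Then the posterior distribution given $h(\Yo;\theta_0)$ has asymptotic variance $a_n^{-2}\Omega$. More precisely, $\Omega=(J^TA_0^{-1}J)^{-1}$, and the posterior density $p_n$ of $a_n(\theta-\theta_0)$ satisfies
\[
\big\|p_n-\phi_\Omega(\,\cdot-\Omega J^TA_0^{-1}\Zo)\big\|_r\to0
\]
in probability, for every admissible $r$.
\end{thm}

The proof is in Supplement \ref{sup:opt}. With $t=a_n(\theta-\theta_0)$ and $x=a_n\{s(\theta)-s(\theta_0)\}$, the likelihood is proportional to $q_n(\Zo-x\mid\theta)$. For fixed $t$ this is close to $\phi(\Zo-Jt)$, and for every $\theta$ its expectation is at most a multiple of $e^{-c|x|^\gamma}$. These are the two inputs to dominated convergence.

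\begin{remark}
The case $r=0$ is the assertion of LWP, whose formula also presupposes that $\Omega$ exists. If the prior has a mean, $r=1$ allows centring at the posterior mean. If it has a variance, $r=2$ shows in addition that $a_n^2$ times the actual posterior covariance matrix tends to $\Omega$ in probability. The requirement $\alpha_n/a_n^{2/5}\to\infty$ of LWP is not needed.
\end{remark}

\section{ABC with summaries of heterogeneous rates}\label{sec:het}

\subsection{Limit of the ABC posterior}\label{sec:abc}

Let $S$ have $\tau$ blocks, of dimensions $d_1,\dots,d_\tau$ and rates $a_{1n}\ge\dots\ge a_{\tau n}\to\infty$, so that $D_n=\diag(a_{1n}I_{d_1},\dots,a_{\tau n}I_{d_\tau})$. Denote the corresponding blocks of $s$ and $J$ by $s_k$ and $J_k$. If $f_n(\cdot\mid\theta)$ is the density of $S$, the ABC posterior with kernel $K$ and bandwidth $\eps_n\ge0$ has density proportional to
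\begin{equation}\label{eq:abc}
\pi(\theta)\int f_n(\so+\eps_nv\mid\theta)K(v)\,dv .
\end{equation}
The following conditions are used.
\begin{description}
\item[(A3*)] $J_1$ has rank $p$. For some $m\le\tau$, (A3) holds with $(s_1,\dots,s_m)$ in place of $s$, and $\log a_{1n}=o(a_{mn}^\gamma)$.

\item[(A5)] $K(v)=\kappa(|v|_\Lambda)$, where $|v|_\Lambda^2=v^T\Lambda v$, $\Lambda$ is positive definite, and $\kappa\ge0$ is non-increasing with $\kappa(0)=1$. Moreover $\int K>0$ and $K(v)\lesssim e^{-c|v|^\gamma}$.
\end{description}
LWP assume identification with $m=\tau$. The growth restriction in (A3*) is automatic if the rates are powers of $n$, or if the first block identifies $\theta_0$.

Define the effective rates
\[
b_{kn}=(a_{kn}^{-2}+\eps_n^2)^{-1/2},\qquad b_n=b_{1n},
\]
and the random probability density
\begin{equation}\label{eq:psi}
\psi_n(t)\propto\int\phi(\Zo+\eps_nD_nv-b_n^{-1}D_nJt)K(v)\,dv .
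\end{equation}

\begin{thm}\label{thm:abc}
Assume (A1), (A2), (A3*) and (A5), and let $\eps_n\to0$. Let $p_n$ be the ABC posterior density of $b_n(\theta-\theta_0)$. Then
\begin{description}
\item[(a)] $\|p_n-\psi_n\|_r\to0$ in probability for every admissible $r$;
\item[(b)] $\|\psi_n\|_r=O_p(1)$ for every $r\ge0$.
\end{description}
\end{thm}

The proof is in Supplement \ref{sup:abc}. It adds one change of variables to the proof of Theorem \ref{thm:opt}.

\begin{remark}
Theorem \ref{thm:abc} gives parts (a) and (b) of Theorem 3.1 of LWP. Their scaling $a_{n,\eps}$ satisfies $a_{n,\eps}=O(a_{1n})$ and $a_{n,\eps}\eps_n=O(1)$, hence $a_{n,\eps}=O(b_n)$. Their limit $\psi_\eps$ is the density of $(a_{n,\eps}/b_n)T$ with $T\sim\psi_n$. Rescaling preserves total variation, and tightness follows from (b) by Markov's inequality. Neither their restriction $\eps_n=o(a_{\tau n}^{-1/2})$ nor full rank of $J_2,\dots,J_\tau$ is needed.
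\end{remark}

\subsection{Rate of the ABC posterior mean}\label{sec:mean}

Let $\theta_\eps$ be the ABC posterior mean. For $\eps_n=o(a_{\tau n}^{-1/2})$, part (c) of Theorem 3.1 of LWP asserts that
\begin{equation}\label{eq:claim}
\theta_\eps-\theta_0=O_p(a_{1n}^{-1})+O_p(\alpha_n^{-1}a_{n,\eps}^{-1}).
\end{equation}
This fails even in a Gaussian model. Once the kernel blurs the fastest block, slower blocks receive enough weight for their noise to matter. Put
\[
e_n=\max_{k\le\tau}\frac{b_{kn}^2}{b_n^2\,a_{kn}}\ \ge\ a_{1n}^{-1}.
\]

\begin{example}\label{ex:mean}
Let $S_k\sim N(\theta,a_{kn}^{-2})$ independently, with $\theta_0=0$, a $N(0,1)$ prior and $K(v)=e^{-|v|^2/2}$. All conditions of LWP hold, and $\alpha_n$ may grow arbitrarily fast. The ABC likelihood is that of independent $N(\theta,b_{kn}^{-2})$ observations, so
\[
\theta_\eps=\frac{\sum_kb_{kn}^2s_{{\rm obs},k}}{1+\sum_kb_{kn}^2}.
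\]
This is a centred normal variable with standard deviation of exact order $e_n$. Take $\tau=2$, $a_{1n}=n^{1/2}$ and $a_{2n}=\eps_n^{-1}=n^{1/4}$, for which $a_{n,\eps}=n^{1/4}$. Then $n^{1/4}\theta_\eps\to N(0,1/9)$ in distribution, whereas \eqref{eq:claim} gives $n^{1/4}\theta_\eps=o_p(1)$.
\end{example}

The next theorem shows that the example has the worst leading term. It requires a second-order bound on $s$, which LWP also use through the Hessian of $s$.

\begin{thm}\label{thm:mean}
In addition to the assumptions of Theorem \ref{thm:abc}, suppose that the prior has a mean, that $\pi$ and $A$ are Lipschitz near $\theta_0$, and that $s(\theta)=s(\theta_0)+J(\theta-\theta_0)+O(|\theta-\theta_0|^2)$ as $\theta\to\theta_0$. Then
\[
\theta_\eps-\theta_0=O_p\big(e_n+\alpha_n^{-1}b_n^{-1}+b_n^{-2}\big).
\]
\end{thm}

The proof is in Supplement \ref{sup:mean}. If $\eps_n=o(a_{\tau n}^{-1/2})$, then $b_{\tau n}^2/a_{\tau n}\to\infty$ and the last term is $o(e_n)$. For models satisfying these assumptions, \eqref{eq:claim} therefore holds whenever $e_n=O(a_{1n}^{-1})$. This includes the cases $\tau=1$ and $\eps_n=O(a_{1n}^{-1})$. For all other rates and bandwidths in this range, Example \ref{ex:mean} violates it.

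\section{Discussion}

Under a local limit theorem, the optimality of the posterior given several composite scores comes down to completing the square in $\phi(\Zo-Jt)$. A positive bandwidth and unequal rates leave the argument intact, because the rotation preserves the norm on which the dominating function depends. The correction to the posterior mean supports the advice of LWP to leave out slowly converging scores: with a large bandwidth they can slow down the point estimate as well as the posterior.

The argument uses densities and stretched exponential tails, as LWP do. It does not cover the polynomial tails of \citet{fmrr} or the non-convergent summaries of \citet{lawless}. Theorem 2.2 of LWP, on Monte Carlo estimation of the scores, is a separate result that is neither used nor examined here.

\appendix
\part*{Supplement}

\section{Discussion of the technical conditions}\label{sup:cond}

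\subsection{Conditions implied by those of LWP}

Conditions (C1) and (C2), or (C2*), of LWP give (A1) and the continuity of $A$. Their (C3) gives $a_n^2V_n\to A_0$, and their (C4*) gives (A5).

They also assume Conditions 4 and 5 of \citet{lfa}, or the analogues (C3*) and (C5*). These concern the density $f_W(\cdot\mid\theta)$ of the standardised summary $A(\theta)^{-1/2}D_n\{S-s(\theta)\}$. On $\cP_0$ they require $|f_W-\phi_{I_d}|\lesssim\alpha_n^{-1}r_{\max}$. Here $r_{\max}$ is a radially decreasing density, hence bounded by $r_{\max}(0)$, with tail $O(e^{-c|w|^{\gamma_1}})$. Outside $\cP_0$ they require the uniform tail bound $f_W=O(e^{-c|w|^{\gamma_2}})$, and $A$ must be bounded on $\cP$. Let $\gamma$ be the least of $1$, $\gamma_1$, $\gamma_2$ and, if a kernel is used, its tail exponent. A linear change of variables gives (A2)(i) on a smaller ball. The two tail bounds and the boundedness of $A$ give (A2)(ii) for small $c$.

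\subsection{Conditions that cannot be omitted}

The proof of Theorem 2.1 in LWP needs identification in order to apply Proposition 1 of \citet{lfa}, but the argument given for it is only local. That proof also differentiates under the expectation and under the limit $s(\theta)=\lim_nm_n(\theta,\theta_0)$. These steps are recorded here as (A3) and (A4). For the batched composite scores of LWP with normalised weights, $m_n$ does not depend on $n$, so differentiation under the limit is automatic.

The following examples satisfy the printed conditions of LWP but not their conclusions. Write $\mathbf 1=(1,1)^T$.

\begin{example}[Identification]
Let $Y_i\sim N(\theta^2\mathbf 1,I_2)$ independently and $h(Y;\beta)=\bar Y-\beta^2\mathbf 1$, with $\theta_0=1$ and a $N(0,1)$ prior. The posterior is symmetric about zero and concentrates at $\pm1$, so it has no asymptotic variance of order $1/n$. Appending to $Y_i$ a coordinate with mean $\theta$, unused by $h$, makes the model identifiable and leaves this posterior unchanged.
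\end{example}

\begin{example}[Differentiation under the limit]
Let $Y_i\sim N[\{\theta+i^{-2}\sin(i^2\theta)\}\mathbf 1,I_2]$ independently and $h(Y;\beta)=\bar Y-E_\beta\bar Y$, with $\theta_0=0$ and a $N(0,1)$ prior. Since $E_\theta\bar Y=\theta\mathbf 1+O(1/n)$ uniformly, one may take $a_n=\alpha_n=n^{1/2}$, $A=I_2$ and $J=\mathbf 1$. Steps 2--4 in Supplement \ref{sup:opt} give asymptotic posterior variance $1/(2n)$. However, $H_n=-2\cdot\mathbf 1$, so $I_G(W^*h)^{-1}=1/(8n)$.
\end{example}

\begin{example}[Growth of the rates]
Let $S\sim N\{s(\theta),D_n^{-2}\}$ with $a_{1n}=n^{1/2}$, $a_{2n}=(\log n)^{1/4}$, $\eps_n=0$, $\theta_0=0$ and a uniform prior on $[-1,3]$. Take $s_2(\theta)=\theta$, and a smooth $s_1$ equal to $\theta$ near zero and to zero on $[2,3]$. The likelihood is proportional to $\exp\{-|\Zo-D_ns(\theta)|^2/2\}$. Its integral over $|\theta|\le Mn^{-1/2}$ is at most $2Mn^{-1/2}$. Its integral over $[2,3]$ is at least $\exp\{-(|\Zo|+3a_{2n})^2/2\}=n^{-o_p(1)}$. Hence the posterior of $a_{1n}\theta$ is not tight.
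\end{example}

\section{Proof of Theorem \ref{thm:opt}}\label{sup:opt}

\begin{lem}\label{lem}
Assume (A2).
\begin{description}
\item[(i)] If $\theta_n\to\theta_0$ and $y_n\to y$, then $\sup_z|q_n(z+y_n\mid\theta_n)-\phi(z+y)|\to0$.
\item[(ii)] Uniformly in $\theta\in\cP$ and $y\in\R^d$, $E\,q_n(\Zo+y\mid\theta)\lesssim e^{-c|y|^\gamma}$. The same bound holds for $E\,\phi(\Zo+y)$.
\end{description}
\end{lem}

\begin{proof}
Part (i) follows from (A2)(i), since $\phi_{A(\theta_n)}\to\phi$ uniformly and $\phi$ is uniformly continuous. For (ii), (A2)(i) gives $q_n(z\mid\theta_0)\lesssim e^{-c|z|^\gamma}$, and $|y|^\gamma\le|z|^\gamma+|z+y|^\gamma$. So by (A2)(ii),
\[
\int q_n(z\mid\theta_0)\,q_n(z+y\mid\theta)\,dz
\lesssim e^{-c|y|^\gamma}\int e^{c|z+y|^\gamma}q_n(z+y\mid\theta)\,dz
\lesssim e^{-c|y|^\gamma}.
\]
The same line applies with $\phi$ in place of $q_n(\cdot\mid\theta)$.
\end{proof}

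\begin{proof}[Proof of Theorem \ref{thm:opt}]
\emph{Step 1: the information.} Differentiating $m_n(\theta,\theta)=0$ gives $H_n=-\nabla_\theta m_n\to-J$. By \eqref{eq:godambe} and (A4), $a_n^{-2}I_G(W^*h)\to J^TA_0^{-1}J$. The inverses of these matrices tend to $\Omega$, so $J$ has rank $p$ and $\Omega=(J^TA_0^{-1}J)^{-1}$.

\emph{Step 2: near $\theta_0$.} Put $\theta_t=\theta_0+t/a_n$ and $x_n(t)=a_n\{s(\theta_t)-s(\theta_0)\}$. Define
\[
g_n(t)=\pi(\theta_t)\,q_n\{\Zo-x_n(t)\mid\theta_t\},\qquad g_n^*(t)=\pi(\theta_0)\,\phi(\Zo-Jt),
\]
with $g_n(t)=0$ if $\theta_t\notin\cP$. Then $p_n\propto g_n$, and Lemma \ref{lem}(ii) gives
\begin{equation}\label{eq:env}
Eg_n(t)\lesssim\pi(\theta_t)e^{-c|x_n(t)|^\gamma},\qquad Eg_n^*(t)\lesssim e^{-c|t|^\gamma}.
\end{equation}
By (A1) and the rank of $J$, there is $\delta>0$ such that $\pi(\theta_t)\lesssim1$ and $|x_n(t)|\ge c|t|$ for $|t|\le\delta a_n$. On this set both expectations are $\lesssim e^{-c|t|^\gamma}$. For fixed $t$ we have $\theta_t\to\theta_0$ and $x_n(t)\to Jt$, so $E|g_n(t)-g_n^*(t)|\to0$ by Lemma \ref{lem}(i). Dominated convergence yields
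\[
\int_{|t|\le\delta a_n}(1+|t|)^r\,E|g_n(t)-g_n^*(t)|\,dt\to0 .
\]

\emph{Step 3: away from $\theta_0$.} For $|t|>\delta a_n$, (A3) gives $|x_n(t)|\ge ca_n$. By \eqref{eq:env},
\[
\int_{|t|>\delta a_n}(1+|t|)^r\,Eg_n(t)\,dt
\lesssim a_n^{p+r}e^{-ca_n^\gamma}\int(1+|\theta-\theta_0|)^r\pi(\theta)\,d\theta\to0 .
\]
The same integral of $Eg_n^*$ also tends to zero by \eqref{eq:env}. Hence $E\|g_n-g_n^*\|_r\to0$.

\emph{Step 4: normalisation.} The integral $\|g_n^*\|_0$ is bounded away from zero when $\Zo$ is bounded, and $\Zo=O_p(1)$ by (A2)(ii). Thus $1/\|g_n^*\|_0$, and consequently $1/\|g_n\|_0$, is $O_p(1)$. Also $\|g_n^*\|_r=O_p(1)$ by \eqref{eq:env}. The triangle inequality gives
\begin{equation}\label{eq:norm}
\left\|\frac{g_n}{\|g_n\|_0}-\frac{g_n^*}{\|g_n^*\|_0}\right\|_r
\le\frac{\|g_n-g_n^*\|_r}{\|g_n\|_0}\left(1+\frac{\|g_n^*\|_r}{\|g_n^*\|_0}\right)=o_p(1).
\end{equation}
Completing the square shows that $g_n^*/\|g_n^*\|_0$ is the $N(\Omega J^TA_0^{-1}\Zo,\Omega)$ density.
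\end{proof}

\section{Proof of Theorem \ref{thm:abc}}\label{sup:abc}

\subsection{Notation and change of variables}

Let $B_n=\diag(b_{1n}I_{d_1},\dots,b_{\tau n}I_{d_\tau})$ and
\[
C_n=B_nD_n^{-1},\qquad \Sigma_n=\eps_nB_n,\qquad R_n=b_n^{-1}B_n .
\]
These three matrices are diagonal with entries in $[0,1]$. They satisfy $C_n^2+\Sigma_n^2=I_d$, and the first block of $R_n$ is the identity. Put $\theta_t=\theta_0+t/b_n$ and $x=x_n(t)=B_n\{s(\theta_t)-s(\theta_0)\}$. Then
\[
f_n(\so+\eps_nv\mid\theta_t)=\det(D_n)\,q_n(\Zo+y\mid\theta_t),\qquad y=C_n^{-1}(\Sigma_nv-x).
\]
In \eqref{eq:abc}, substitute $v=C_nu+\Sigma_nx$. The Jacobian does not depend on $t$, and
\begin{equation}\label{eq:rot}
y=\Sigma_nu-C_nx,\qquad v=C_nu+\Sigma_nx,\qquad |y|^2+|v|^2=|u|^2+|x|^2 .
\end{equation}
Make the same substitution in \eqref{eq:psi}, with $x=R_nJt$. It follows that $p_n\propto\int F_n\,du$ and $\psi_n\propto\int\widetilde F_n\,du$, where
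\begin{align*}
F_n(t,u)&=\pi(\theta_t)\,q_n\{\Zo+\Sigma_nu-C_nx_n(t)\mid\theta_t\}\,K\{C_nu+\Sigma_nx_n(t)\},\\
\widetilde F_n(t,u)&=\pi(\theta_0)\,\phi(\Zo+\Sigma_nu-C_nR_nJt)\,K(C_nu+\Sigma_nR_nJt).
\end{align*}

A statement of the form $o_p(\cdot)$ or $O_p(\cdot)$ holds if every subsequence has a further subsequence along which it holds. By compactness we may therefore assume that $(C_n,\Sigma_n,R_n)\to(C,\Sigma,R)$. Define
\[
F_n^*(t,u)=\pi(\theta_0)\,\phi(\Zo+y_*)\,K(v_*),\qquad y_*=\Sigma u-CRJt,\qquad v_*=Cu+\Sigma RJt .
\]

\subsection{Convergence}

\begin{proof}[Proof of Theorem \ref{thm:abc}]
By \eqref{eq:rot}, $|y|^\gamma+|v|^\gamma\ge(|u|^\gamma+|x|^\gamma)/2$. Also $|R_nJt|$ and $|RJt|$ are at least $|J_1t|\ge c|t|$. Lemma \ref{lem}(ii) and (A5) therefore give
\begin{equation}\label{eq:env2}
EF_n\lesssim\pi(\theta_t)e^{-c|u|^\gamma-c|x_n(t)|^\gamma},\qquad
E\widetilde F_n+EF_n^*\lesssim e^{-c|u|^\gamma-c|t|^\gamma}.
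\end{equation}
The first block of $x_n(t)$ is $b_n\{s_1(\theta_t)-s_1(\theta_0)\}$. So there is $\delta>0$ such that $\pi(\theta_t)\lesssim1$ and $|x_n(t)|\ge c|t|$ for $|t|\le\delta b_n$. On this set $EF_n$ also obeys the second bound in \eqref{eq:env2}.

For $|t|>\delta b_n$, (A3*) gives $|x_n(t)|\ge cb_{mn}$. Hence, for admissible $r$,
\begin{equation}\label{eq:far}
\iint_{|t|>\delta b_n}(1+|t|)^r\,EF_n\,du\,dt\lesssim b_n^{p+r}e^{-cb_{mn}^\gamma}=o(b_n^{-1}).
\end{equation}
The last step holds because $b_{mn}^{-\gamma}\log b_n\le a_{mn}^{-\gamma}\log a_{1n}+\eps_n^\gamma\log(1/\eps_n)\to0$, the second term being read as zero if $\eps_n=0$.

For fixed $(t,u)$ we have $x_n(t)\to RJt$, so the arguments $(y,v)$ in both $F_n$ and $\widetilde F_n$ tend to $(y_*,v_*)$. The linear map $(t,u)\mapsto v_*$ is not zero: if $C=0$, then $\Sigma=I_d$ and its first block is $J_1t$. The level sets of $|v_*|_\Lambda$ are therefore null sets. Since $\kappa$ has at most countably many discontinuities, $K(v)\to K(v_*)$ for almost every $(t,u)$. With Lemma \ref{lem}(i), this shows that $E|F_n-F_n^*|$ and $E|\widetilde F_n-F_n^*|$ tend to zero almost everywhere. Dominated convergence and \eqref{eq:far} give
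\[
E\iint(1+|t|)^r\big(|F_n-F_n^*|+|\widetilde F_n-F_n^*|\big)\,du\,dt\to0 .
\]

By (A5), $K$ is bounded away from zero near the origin. So $\iint F_n^*$ is bounded away from zero when $\Zo$ is bounded, and the reciprocals of $\iint F_n^*$, $\iint F_n$ and $\iint\widetilde F_n$ are all $O_p(1)$. Part (b) now follows from \eqref{eq:env2}. Part (a) follows from the inequality in \eqref{eq:norm}, applied to $\int F_n\,du$ and $\int\widetilde F_n\,du$.
\end{proof}

\section{Proof of Theorem \ref{thm:mean}}\label{sup:mean}

\begin{proof}
Keep the notation of Supplement \ref{sup:abc}, and put $\eta_n=|R_nC_n|+\alpha_n^{-1}+b_n^{-1}$. Since $|R_nC_n|=b_ne_n$, the claim is that $\int tp_n(t)\,dt=O_p(\eta_n)$. Pass to a further subsequence along which $\eta_n$ converges. If the limit is positive, the claim follows from Theorem \ref{thm:abc} with $r=1$. Assume therefore that $\eta_n\to0$.

\emph{Step 1: the limit is symmetric.} The first block of $R_nC_n$ gives $b_n/a_{1n}\le\eta_n$, so $\eps_nb_n=(1-b_n^2/a_{1n}^2)^{1/2}=1+O(\eta_n)$. As $\Sigma_n=\eps_nb_nR_n$, we get $|\Sigma_n-R_n|\lesssim\eta_n$ and $|\Sigma_nC_n|\le\eta_n$. Corresponding diagonal entries of $C_n$ and $\Sigma_n$ thus form a point of the unit circle within $O(\eta_n)$ of $(0,1)$ or $(1,0)$. Consequently $\Sigma=R=P$ and $C=I_d-P$ for a coordinate projection $P$, and the three matrices converge at rate $O(\eta_n)$. Now
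\[
F_n^*(t,u)=\pi(\theta_0)\,\phi(\Zo+Pu)\,K\{(I_d-P)u+PJt\}
\]
is unchanged when $t$ and $(I_d-P)u$ both change sign, so $\iint tF_n^*=0$. Since $1/\iint F_n=O_p(1)$, it suffices to prove that
\begin{equation}\label{eq:goal}
\iint|t|\,|F_n-F_n^*|\,du\,dt=O_p(\eta_n).
\end{equation}

\emph{Step 2: reduction to a Gaussian density.} Take $\delta$ so small that the ball $|\theta-\theta_0|\le\delta$ lies in $\cP_0$, the additional smoothness assumptions hold on it, and $\pi$ and the eigenvalues of $A$ are bounded above and away from zero there. By \eqref{eq:env2} and \eqref{eq:far}, the region $|t|>\delta b_n$ contributes $o_p(b_n^{-1})$ to \eqref{eq:goal}. From now on restrict $\xi=(t,u)$ to $|t|\le\delta b_n$. Since $\Zo=O_p(1)$, we may work on the event $|\Zo|\le M$, with constants depending on $M$. Let $G_n$ be $F_n$ with $\phi_{A(\theta_t)}$ in place of $q_n(\cdot\mid\theta_t)$. By (A2)(i), (A5) and \eqref{eq:rot},
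\begin{equation}\label{eq:pointwise}
|F_n-G_n|\lesssim\alpha_n^{-1}e^{-c|\xi|^\gamma},\qquad G_n+F_n^*\lesssim e^{-c|\xi|^\gamma}.
\end{equation}
So $F_n$ may be replaced by $G_n$ in \eqref{eq:goal}.

\emph{Step 3: the remaining difference.} Let $j\ge1$ be an integer and $|\xi|\le j$. Step 1 and the expansion of $s$ give $|x_n(t)-PJt|\lesssim\eta_nj^2$. Hence, for a constant $L$,
\[
|\theta_t-\theta_0|+|y-y_*|+|v-v_*|_\Lambda\le\omega:=L\eta_nj^2 .
\]
The function $(\theta,z)\mapsto\{\pi(\theta)\phi_{A(\theta)}(z)\}^{1/2}$ is bounded and Lipschitz for $|\theta-\theta_0|\le\delta$ and $z\in\R^d$. Let $\lambda=\kappa^{1/2}$, extended by the value $1$ to negative arguments. By monotonicity,
\[
\big|\sqrt{G_n}-\sqrt{F_n^*}\big|\lesssim\omega+\lambda(|v_*|_\Lambda-\omega)-\lambda(|v_*|_\Lambda+\omega).
\]
Since $\xi\mapsto v_*$ is a fixed nonzero linear map, there are linear coordinates in which $|v_*|_\Lambda$ is the Euclidean norm of a nonempty set of coordinates. Polar coordinates then show that the image of Lebesgue measure on $|\xi|\le j$ under $|v_*|_\Lambda$ has density $\lesssim j^{p+d}$. Also $\int_\R\{\lambda(w-\omega)-\lambda(w+\omega)\}\,dw=2\omega$. Therefore
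\[
\int_{|\xi|\le j}\big|\sqrt{G_n}-\sqrt{F_n^*}\big|\,d\xi\lesssim\eta_nj^{p+d+2}.
\]
On the shell $j-1\le|\xi|\le j$, \eqref{eq:pointwise} gives $|t|(\sqrt{G_n}+\sqrt{F_n^*})\lesssim je^{-c(j-1)^\gamma}$. Multiplying the last two bounds and summing over the shells,
\[
\int|t|\,|G_n-F_n^*|\,d\xi\lesssim\eta_n\sum_{j\ge1}j^{p+d+3}e^{-c(j-1)^\gamma}\lesssim\eta_n ,
\]
which proves \eqref{eq:goal}.
\end{proof}

\end{document}
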